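# Exact Conditions for System-Level Protection against Eavesdroppers with History-Dependent Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with a convergent state transmits its state increments. An eavesdropper intercepts each one independently with probability $\gamma$, and replaces a missed increment by a weight times its estimate of the previous one. Maity and Mai computed the limiting error for a constant weight and left history-dependent weights as an open problem. We give a necessary and sufficient condition for positive protection against all causal scalar or matrix weights of norm at most $\beta\in(0,\infty]$, including weights designed for the agent's trajectory. Protection comes only from directions in which the trajectory has finite variation, measured in a gauge set by $\beta$ and $\gamma$. For linear convergence to a nonzero limit and a zero initial guess, we find the sharp exponent of the guaranteed protection as $\beta\to\infty$. For a distributed gradient method that computes a mean, we find the exact gain at which data-independent scalar weights remove all protection.

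## I. Introduction

In consensus and distributed optimization, the limit of an agent's state is the result of the whole computation, so it is a natural target for an eavesdropper. It can be defended by adding noise [1] or by encryption [2], at a cost in accuracy or computation. A third option relies on the eavesdropper missing some packets. If the agent sends increments, each miss affects all later state estimates. This idea was developed for remote estimation in [3]; see also [4].

The closest work to ours is that of Maity and Mai [5]. Their adversary fills in a missed increment with $b_t$ times its previous increment estimate. Their main result [5, Theorem 2] gives the limiting mean-square error under three conditions: $b_t$ is a constant $b$, $(1-\gamma)b^2<1$, and the trajectory has finite quadratic variation. They pose the case of weights that depend on time, on the adversary's knowledge and on past interceptions as an open problem. Maity and Chakrabarti [6] later proved a lower bound for a constant matrix weight in a federated model with client sampling, a feature we do not consider. Neither result covers an adversary that adapts its weights to repair earlier misses.

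*Contributions:* We solve the open problem of [5] and remove all three conditions.

- For every convergent trajectory and every bound $\beta\in(0,\infty]$ on the weights, we determine exactly when protection against the whole class is positive (Theorem 2). Its value is the limit of a projected finite-horizon problem. For $\beta=\infty$ and a zero initial guess, a finite recursion gives the value.
- We extend the formula of [5], under its stability conditions, to weights that depend on the time and on the last interception (Theorem 1). Against such weights, a form of quadratic variation protects the agent. Against general weights it does not.
- For linear convergence to a nonzero limit and a zero initial guess, protection decays at most polynomially in $\beta$. We find the best exponent (Theorem 3).
- For distributed mean computation with step size $\alpha/(t+1)$ and zero initialization, data-independent scalar weights remove all protection exactly when $\beta\ge(1-\gamma)^{-d}$. Here $d$ counts the eigenvalues of the symmetric mixing matrix that are visible from the tapped node (Theorem 4).

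Two proof ideas are borrowed. One is the use of directions of divergence, or Lévy vectors, from the Lévy–Steinitz theory of series [7], [8]. The other is to bound a controlled sum by keeping its distribution fixed, as in the walk of Liu, Sah and Sawhney [9].

*Organization:* Section II gives the model and Section III the protection results. Section IV treats distributed optimization and Section V gives examples. The longer proofs are in the Appendix.

*Notation:* We write $\bar a=1-a$ and $a_+=\max(a,0)$, and set $0\cdot\infty=0$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

## II. Problem Formulation

### A. Agent Model and Assumption

The agent's state $x_t\in\mathbb R^n$ may be generated by any dynamics.

**Assumption 1.** The trajectory $(x_t)_{t\ge0}$ is deterministic and converges to a point $x^*$.

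At time $t\ge0$ the agent sends the innovation $m_t=x_t-x_{t-1}$, where $x_{-1}=0$. The quadratic variation $Q=\sum_{t\ge1}\|m_t\|^2$ may be infinite.

### B. Eavesdropping Adversaries

Let $\mu_t=1$ if $m_t$ is intercepted and $\mu_t=0$ otherwise. The $\mu_t$ are independent, with $\mathbb P(\mu_t=1)=\gamma\in(0,1)$. As in [5], the adversary starts from a fixed initial guess $z_{-1}$, sets $b_0=1$, and computes

$$z_t=\mu_tm_t+\bar\mu_tb_tz_{t-1},\qquad \hat x_t=\sum_{k=0}^tz_k.\tag{1}$$

Its error is

$$e_t=\hat x_t-x_t=\sum_{k=0}^t\bar\mu_k(z_k-m_k).\tag{2}$$

A *rule* specifies each $b_t$, $t\ge1$, as a measurable function of $\mu_0,\dots,\mu_t$ and an independent random seed. There are two types: *scalar* rules have $b_t\in\mathbb R$, and *matrix* rules have $b_t\in\mathbb R^{n\times n}$. A rule has *gain* $\beta\in(0,\infty]$ if $\|b_t\|\le\beta$ for all $t\ge1$. Rules may be designed for the trajectory. They therefore include every causal way of choosing weights from the contents of the intercepted messages.

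Let $\tau_t$ be the last interception time up to $t$, or $-1$ if there is none. Let $\ell_s$ be the number of consecutive misses immediately after time $s$, so that $\mathbb P(\ell_s=j)=\gamma\bar\gamma^j$. If $\mu_s=1$, we call the times $s+1,\dots,s+\ell_s$ the *outage following $s$*. Over this outage, $\sum\|z_t\|\le A(\ell_s)\|m_s\|$, where

$$A(\ell)=\beta+\beta^2+\dots+\beta^\ell,\qquad A(0)=0.$$

### C. Protection against a Class of Adversaries

In [5], the state is called $\epsilon$-protected if $\liminf_t\mathbb E\|e_t\|^2\ge\epsilon$. The largest $\epsilon$ that holds against all rules of a given type and gain is

$$\epsilon_\beta=\inf_{\text{rules of gain }\beta}\ \liminf_{t\to\infty}\mathbb E\|e_t\|^2.\tag{3}$$

**Problem Statement:** Characterize $\epsilon_\beta$, and decide when it is positive.

All results concern estimators of the form (1). They hold for both types of rule unless a type is specified.

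## III. System-Level Protection Analysis

### A. Time-Varying Weights

Call a rule *local* if $b_t$ is a deterministic function of $t$ and $\tau_{t-1}$. Every deterministic weight sequence is local. For a local rule, $z_t$ takes a fixed value $y_{s,t}$ on the event $\{\tau_t=s\}$.

**Theorem 1.** *Suppose Assumption 1 holds and the rule is local.*

*(a) For any gain,*

$$\liminf_{T}\mathbb E\|e_T\|^2\ge\tfrac12\gamma^3\bar\gamma\sum_{t\ge0}\|m_t-y_{t-1,t}\|^2.$$

*(b) Suppose also that $Q<\infty$ and that the gain satisfies $\bar\gamma\beta^2<1$. With $H_{s,t}=\sum_{k\ge t}\bar\gamma^{k-t}y_{s,k}$,*

$$\begin{aligned}\liminf_T\mathbb E\|e_T\|^2={}&\liminf_T\Big\|\bar\gamma H_{-1,0}+\sum_{s=0}^T(\gamma H_{s,s}-m_s)\Big\|^2\\&+\gamma\bar\gamma\sum_{t\ge0}\mathbb E\|H_{t,t}-H_{\tau_{t-1},t}\|^2.\end{aligned}$$

*Proof.* See Appendix A. ∎

For a constant scalar $b$ we have $H_{s,t}=y_{s,t}/(1-\bar\gamma b)$. The limit computed in [5, Theorem 2] then becomes a sum of squares:

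$$\frac{\bar\gamma^2\|z_{-1}-\bar bx^*\|^2+\gamma\bar\gamma\big(\|x_0-z_{-1}\|^2+\sum_{t\ge1}\mathbb E\|m_t-bz_{t-1}\|^2\big)}{(1-\bar\gamma b)^2}.$$

### B. History-Dependent Weights

A general rule can use later outages to undo earlier errors. How much it can undo is measured by the following gauge. Set $\psi(0)=0$ and, for $a>0$,

$$\psi(a)=\begin{cases}a,&\bar\gamma\beta<1,\\ a\log(e+1/a),&\bar\gamma\beta=1,\\ a^p,\quad p=\log(1/\bar\gamma)/\log\beta,&1<\bar\gamma\beta<\infty,\\ 1,&\beta=\infty.\end{cases}$$

The function $\psi$ is nondecreasing. It is subadditive because $\psi(a)/a$ is nonincreasing. Hence

$$\Gamma=\Big\{v\in\mathbb R^n:\ \sum_t\psi(|\langle v,m_t\rangle|)<\infty\Big\}$$

is a linear subspace. We define a projector $\Pi$ according to the type of rule.

- For scalar rules, $\Pi$ is the orthogonal projector onto $\Gamma$.
- For matrix rules, $\Pi=I$ if $\Gamma=\mathbb R^n$, and $\Pi=0$ otherwise.

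In both cases $\Pi$ commutes with the weights and $\sum_t\psi(\|\Pi m_t\|)<\infty$. In particular, $\sum_t\|\Pi m_t\|<\infty$. Define

$$\Delta_0=\|\Pi(x_0-z_{-1})\|,\qquad \Delta_t=\min_{\|b\|\le\beta}\|\Pi m_t-b\,\Pi m_{t-1}\|\quad(t\ge1),$$

where $b$ ranges over weights of the given type. Finally, let

$$V_T=\inf_{\text{rules of gain }\beta}\mathbb E\|\Pi e_T\|^2,\qquad R_N=\sum_{s\ge N}(1+A(\ell_s))\|\Pi m_s\|.$$

Our main result is the following.

**Theorem 2.** *Suppose Assumption 1 holds, and let $\beta\in(0,\infty]$.*

*(a) We have $\epsilon_\beta=\lim_TV_T<\infty$. The value is unchanged if $\liminf$ is replaced by $\limsup$ in (3).*

*(b) We have $\epsilon_\beta>0$ if and only if $\Delta_t>0$ for some $t$. For any such $t$,*

$$\epsilon_\beta\ge\tfrac18\bar\gamma\gamma^N\Delta_t^2$$

*whenever $N>t$ and $\mathbb P(R_N\le\Delta_t/2)\ge\frac12$. All large $N$ satisfy these conditions.*

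*(c) Let $\beta=\infty$ and $z_{-1}=0$, and choose $N\ge0$ with $\Pi m_t=0$ for $t>N$. Set $J_s(e)=\|e\|^2$ for $s>N$, and for $s=N,\dots,0$ set*

$$J_s(e)=\gamma J_{s+1}(e)+\sum_{\ell\ge1}\gamma\bar\gamma^\ell\min_uJ_{s+\ell+1}\big(e+u\Pi m_s-\Pi(x_{s+\ell}-x_s)\big),\tag{4}$$

*where $u$ ranges over weights of the given type. Then*

$$\epsilon_\infty=\sum_{s\ge0}\gamma\bar\gamma^sJ_s(-\Pi x_{s-1}).$$

*Proof.* See Appendix B. ∎

By (a), the component $(I-\Pi)x_t$ contributes no protection, however large its quadratic variation. By (b), the remaining component is protected unless the adversary can predict it exactly. In (c), every $J_s$ is a nonnegative quadratic polynomial. Each minimum is therefore a least-squares problem, and each series has a geometric tail.

*Remark 1.* For finite $\beta$, put $a_s=\|\Pi m_s\|$ and $a_{-1}=\|\Pi z_{-1}\|/\beta$. Since $\mathbb P(\tau_k=s)\le\bar\gamma^{k-s}$, Minkowski's inequality and (2) give, for every rule and every $t>T$,

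$$\|\Pi e_t-\Pi e_T\|_{L^2}\le\sum_{k>T}\sum_{s=-1}^k(\beta\sqrt{\bar\gamma})^{k-s}a_s.$$

The same sum therefore bounds $|\sqrt{\epsilon_\beta}-\sqrt{V_T}|$. It tends to zero when $\bar\gamma\beta^2<1$.

*Remark 2.* Positive protection in Theorem 2 holds whatever the adversary knows. The rules that prove $\epsilon_\beta=0$ are designed for the trajectory, so in general they show only that no guarantee against the class is possible. Section IV gives a setting in which they need only public information.

### C. Linearly Convergent Trajectories

If $\|m_t\|\le Cr^t$ with $0<r<1$, then $\Pi=I$ for every finite $\beta$. We now quantify the protection in this case. For $k\ge1$, let $\rho_k\in(0,1)$ solve

$$\sum_{j=0}^{k-1}\gamma\bar\gamma^j\rho^{-j-1}=1,$$

and set

$$\Theta=\sum_{k\ge1}\log\frac1{\max(\rho_k,\bar\gamma)}.$$

The $\rho_k$ increase with $k$ and satisfy $\rho_k\ge1-\bar\gamma^k$. Hence $\Theta<\infty$.

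**Theorem 3.** *Suppose Assumption 1 holds, $z_{-1}=0$ and $\beta<\infty$.*

*(a) With $S_\beta=\sum_{s\ge0}\mu_s(1+A(\ell_s))\|m_s\|$,*

$$\epsilon_\beta\ge\mathbb E(\|x^*\|-S_\beta)_+^2.$$

*Equality holds if $m_t=a_tv$ for a unit vector $v$ and nonnegative numbers with $a_t\le\beta a_{t-1}$ for $t\ge1$.*

*(b) If $x^*\ne0$ and $\|m_t\|\le Cr^t$ with $0<r<1$, then*

$$\epsilon_\beta\ge\beta^{-\Theta/\log(1/r)+o(1)}\qquad(\beta\to\infty).$$

*The exponent is attained by $m_t=r^tm_0$.*

*Proof.* See Appendix C. ∎

## IV. Application to Distributed Optimization

Consider $M\ge2$ nodes with costs $f_j(x)=\frac12\|x-\theta_j\|^2$ and private data $\theta_j\in\mathbb R^n$. They exchange innovations, as in [5], to run the distributed gradient method [10]:

$$x_{j,t+1}=\sum_kw_{jk}x_{k,t}-\alpha_t(x_{j,t}-\theta_j),\qquad x_{j,0}=0.\tag{5}$$

Here $\alpha_t=\alpha/(t+1)$ with $0<\alpha<1$. The matrix $W=[w_{jk}]$ is symmetric and doubly stochastic. Its eigenvalue $1$ is simple, and its other eigenvalues lie in $(-1,1)$.

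The adversary taps the outgoing messages of node $i$ and uses $z_{-1}=0$. Let $\phi_\lambda$ be the projection of the $i$th coordinate vector onto the $\lambda$-eigenspace of $W$. Let $d\ge2$ be the number of distinct eigenvalues with $\phi_\lambda\ne0$. A *blind* rule is a scalar rule that may depend on $W,\alpha,\gamma$ and $i$, but not on the data.

**Theorem 4.** *Consider (5) under the assumptions above.*

*(a) If $\beta\ge\bar\gamma^{-d}$, then for each $\eta>0$ there is a single blind rule of gain $\beta$ such that, for all data,*

$$\limsup_t\mathbb E\|e_t\|^2\le\eta\sum_j\|\theta_j\|^2.$$

*(b) Let $\beta<\bar\gamma^{-d}$. Suppose the $\theta_j$ are centered, satisfy $\mathbb E\|\theta_j\|^2=1$, and are independent of each other, of the interceptions and of the seed. Then there is $\epsilon>0$ such that every blind rule of gain $\beta$ has $\liminf_t\mathbb E\|e_t\|^2\ge\epsilon$.*

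*Proof.* We have $x_{i,t}=\sum_jg_{t,j}\theta_j$, where $g_t=\sum_\lambda q_t(\lambda)\phi_\lambda\in\mathbb R^M$ and

$$q_{t+1}=(\lambda-\alpha_t)q_t+\alpha_t,\qquad q_0=0.$$

Let $\tilde e_t$ be the error of a blind rule on the public trajectory $g_t$. By linearity, $e_t=\sum_j\tilde e_{t,j}\theta_j$. Thus $\|e_t\|^2\le\|\tilde e_t\|^2\sum_j\|\theta_j\|^2$, and in case (b) $\mathbb E\|e_t\|^2=\mathbb E\|\tilde e_t\|^2$. It suffices to apply Theorem 2 to $g_t$.

For $\lambda=1$, we have $1-q_t=\prod_{k<t}(1-\alpha_k)\asymp t^{-\alpha}$. Hence $q_{t+1}-q_t\asymp t^{-1-\alpha}$.

For $|\lambda|<1$, put $\omega=1/(1-\lambda)$ and $(Dh)_t=h_{t+1}-h_t+\alpha_th_t$. Define $h^{(1)}_t=\alpha_t$ and $h^{(j+1)}=-Dh^{(j)}$. These are rational functions of $t$, with $h_t^{(j)}\sim c_jt^{-j}$ and $c_{j+1}=(j-\alpha)c_j\ne0$. The recursion for $q$ reads $(\omega^{-1}+D)q=h^{(1)}$. So the remainder $\nu=q-\sum_{j=1}^d\omega^jh^{(j)}$ satisfies

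$$\nu_{t+1}=(\lambda-\alpha_t)\nu_t+\omega^dh_t^{(d+1)}.$$

Since $|\lambda-\alpha_t|\to|\lambda|<1$, we get $\nu_t=O(t^{-d-1})$. Therefore $g_t$ converges, and

$$q_{t+1}-q_t=\sum_{j=1}^{d-1}\omega^j\big(h^{(j)}_{t+1}-h^{(j)}_t\big)+O(t^{-d-1}),$$

where the $j$th difference is asymptotic to $-jc_jt^{-j-1}$.

Take $v\in\mathbb R^M$ whose $d$ coordinates $v_\lambda=\langle v,\phi_\lambda\rangle$ are not all zero. For large $t$ we have $|\langle v,g_{t+1}-g_t\rangle|\asymp t^{-a}$, with $a$ as follows.

- If $v_1\ne0$, then $a=1+\alpha$.
- Otherwise $a=j+1$, where $j\ge1$ is the least index with $\sum_{\lambda\ne1}v_\lambda(1-\lambda)^{-j}\ne0$.

The matrix $[(1-\lambda)^{-j}]$, with $\lambda\ne1$ and $1\le j\le d-1$, is invertible by Vandermonde's formula. So $1<a\le d$ always, and $a=d$ for some $v$.

For $a>1$, the series $\sum_t\psi(t^{-a})$ diverges exactly when $\beta\ge\bar\gamma^{-a}$. If $\beta\ge\bar\gamma^{-d}$, it follows that $\Gamma$ is orthogonal to every $g_t$, so all $\Delta_t$ vanish. If $\beta<\bar\gamma^{-d}$, some projected increment is nonzero. Because $g_0=0$, the first such increment has $\Delta_t>0$. Theorem 2 now gives both claims. ∎

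## V. Examples

In these examples $z_{-1}=0$.

*Polynomial convergence.* Let $n=1$ and $m_t=(-1)^t(t+1)^{-a}$. For $a>1$, Theorem 2 gives $\epsilon_\beta>0$ exactly when $\beta<\bar\gamma^{-a}$.

For $0<a\le1$, it gives $\epsilon_\beta=0$ for every $\beta>0$. In this range $|m_{t-1}|\le2|m_t|$, so by Theorem 1(a) every local rule of gain $1/4$ has limiting error at least $\gamma^3\bar\gamma Q/8$. When $a\le1/2$, all local rules of that gain have infinite limiting error. Rules of the same gain that use the full history make it arbitrarily small.

*Linear convergence.* Let $\gamma=1/2$ and $m_t=2^{-t}$. Then $\rho_1=1/2$, $\rho_2=(1+\sqrt5)/4$ and $\Theta\approx1.06$. By Theorem 3, $\epsilon_\beta$ decays in $\beta$ with exponent $\Theta/\log2\approx1.53$.

*Complete graph.* If all $w_{jk}=1/M$, then $d=2$ and the critical gain in Theorem 4 is $(1-\gamma)^{-2}$. It decreases to $1$ as $\gamma\to0$, because longer outages allow more amplification.

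## VI. Conclusion

We have characterized when innovation sharing protects a convergent trajectory against the full class of adversaries proposed in [5], and against its matrix extension. Once the weights may depend on the interception history, quadratic variation no longer guarantees protection. What matters is the part of the trajectory that settles too quickly for earlier errors to be repaired. Correlated interceptions and estimators not of the form (1) are outside the scope of these results.

## Appendix

### A. Proof of Theorem 1

(a) Set $\mu_{-1}=1$ and fix a parity. Let $F$ be the set of times $0\le t\le T$ of that parity with $\mu_{t-1}=\mu_{t+1}=1$. This set is determined by the outcomes of the other parity.

Condition on $F$ and on all outcomes outside $F$. The $\mu_t$ with $t\in F$ remain independent with mean $\gamma$, and

$$e_T=\text{constant}+\sum_{t\in F}\bar\mu_t(y_{t-1,t}-m_t).$$

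The conditional variance is $\gamma\bar\gamma\sum_{t\in F}\|m_t-y_{t-1,t}\|^2$. Each time of the chosen parity belongs to $F$ with probability at least $\gamma^2$. Take expectations, average over the two parities, and let $T\to\infty$.

(b) Let $H^T_{s,t}$ be the series $H_{s,t}$ truncated at $k=T$. For $0\le t\le T$,

$$\mathbb E[\hat x_T\mid\mu_0,\dots,\mu_t]=\sum_{k=0}^{t-1}z_k+\mu_tH^T_{t,t}+\bar\mu_tH^T_{\tau_{t-1},t}+\gamma\sum_{s=t+1}^TH^T_{s,s}.$$

The increments of this martingale are $(\mu_t-\gamma)(H^T_{t,t}-H^T_{\tau_{t-1},t})$. By orthogonality, the formula holds exactly at time $T$, with $H^T$ in place of $H$ and both sums stopped at $T$.

To pass to the limit, note that $\bar\gamma\beta<1$ and $\|H^T_{s,t}\|\le\|y_{s,t}\|/(1-\bar\gamma\beta)$. Also,

$$\|y_{s,t}\|\le\beta^{t-s}\|m_s\|\ \ (s\ge0),\qquad\|y_{-1,t}\|\le\beta^t\|z_{-1}\|,\qquad\mathbb P(\tau_{t-1}=s)\le\bar\gamma^{t-1-s}.$$

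Since $Q<\infty$ and $\bar\gamma\beta^2<1$, dominated convergence applies to the variance. In the mean, replacing $H^T$ by $H$ changes the vector by

$$O\Big((\bar\gamma\beta)^{T+1}\|z_{-1}\|+\sum_{s=0}^T(\bar\gamma\beta)^{T+1-s}\|m_s\|\Big),$$

which tends to zero because $m_s\to0$. ∎

### B. Proof of Theorem 2

The adversary has two tasks: to cancel its past error, and to stop new errors from accumulating. It divides the outages between these tasks using independent fair bits $\chi_s$, which are part of its seed. We first determine how much correction the outages allow.

**Lemma 1.** *Let $(a_s)$ be bounded and nonnegative.*

*(i) If $\sum_s\psi(a_s)<\infty$, then $\sum_{s\ge N}a_sA(\ell_s)\to0$ almost surely as $N\to\infty$.*

*(ii) If $\sum_s\psi(a_s)=\infty$, then $\sum_{s\ge N}\chi_s\mu_sa_sA(\ell_s)=\infty$ almost surely for every $N$.*

*Proof.* Let $\varphi(a)=\mathbb E\min(1,aA(\ell_0))$. We claim that $\varphi\asymp\psi$ on bounded subsets of $(0,\infty)$. By monotonicity, it is enough to consider small $a$.

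If $\bar\gamma\beta<1$, the claim follows from $0<\mathbb EA(\ell_0)=\sum_{j\ge1}(\bar\gamma\beta)^j<\infty$. If $\beta=\infty$, then $\varphi(a)=\bar\gamma$. In the remaining cases $\beta>1$, so $A(j)\asymp\beta^j$ for $j\ge1$. With $K=\lfloor\log_\beta(1/a)\rfloor$,

$$\varphi(a)\asymp a\sum_{j=1}^K(\bar\gamma\beta)^j+\bar\gamma^K.$$

This has order $a\log(1/a)$ if $\bar\gamma\beta=1$, and order $\bar\gamma^K\asymp a^p$ if $\bar\gamma\beta>1$.

(i) The series $\sum_s\min(1,a_sA(\ell_s))$ has finite mean, so it converges almost surely. Its terms are then eventually below $1$, which gives the claim.

(ii) Put $\xi_s=\chi_s\mu_s\min(1,a_sA(\ell_s))$, so that $\sum_s\mathbb E\xi_s=\infty$. For $s<t$, the variable $\xi_s\mu_t$ depends only on $\chi_s,\mu_s,\dots,\mu_t$. It is therefore independent of $\chi_t\min(1,a_tA(\ell_t))$, and

$$\mathbb E\xi_s\xi_t\le\gamma^{-1}\,\mathbb E\xi_s\,\mathbb E\xi_t.$$

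Every partial sum $S$ thus satisfies $\mathbb ES^2\le\mathbb ES+\gamma^{-1}(\mathbb ES)^2$. The Paley–Zygmund inequality gives $\mathbb P(\sum_s\xi_s=\infty)\ge\gamma/4$. Divergence is a tail event of the independent pairs $(\mu_s,\chi_s)$, so it has probability one. ∎

A *plan after $T$* chooses weights of gain $\beta$ in the outages that follow interceptions $s>T$ with $\chi_s=1$. Its weight at time $t$ depends only on $(\mu_k,\chi_k)_{T<k\le t}$, and is zero after some deterministic end time. Its *output* $U$ is the sum of $z_t$ over these outages. The output takes finitely many values.

**Lemma 2.** *For every $v\in\ker\Pi$, every $T$ and every $\eta>0$, some plan after $T$ has $\|U-v\|_{L^2}\le\eta$.*

*Proof.* Consider scalar weights first. The argument uses only that $(m_s)$ is bounded.

Let $Z$ be the set of vectors that can be approximated in this way for all $T$ and $\eta$. Running one plan after another shows that $Z$ is closed under addition. Multiplying the first weight of each outage by $c\in[-1,1]$ shows that $cZ\subseteq Z$. Hence $Z$ is a subspace.

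Let $\Lambda$ be the orthogonal projector onto $Z^\perp$, and put $a_s=\|\Lambda m_s\|$. If $\sum_s\psi(a_s)<\infty$, then $Z^\perp\subseteq\Gamma$ and the lemma follows. Suppose instead that the sum diverges.

By compactness of the unit sphere, there is a unit vector $v\in Z^\perp$ such that, for every $\eta>0$, the sum still diverges over

$$\mathcal S=\{s:\ a_s>0,\ \|\Lambda m_s/a_s-v\|\le\eta\}.$$

Fix $T$ and $\eta$. Use only the outages following interceptions $s\in\mathcal S$ with $s>T$ and $\chi_s=1$, and use nonnegative weights. In such an outage $z_t=w_tm_s$ with $w_t\ge0$. Let $B$ be the running total of the numbers $w_ta_s$. At each miss, take the largest weight in $[0,\beta]$ that keeps $B\le1$. Once $B=1$, use zero weights.

If $B$ never reached $1$, all these weights would equal $\beta$. By Lemma 1(ii), this has probability zero. Choose an end time $T'$ by which $B=1$ with probability at least $1-\eta^2$. The definition of $\mathcal S$ gives $\|\Lambda U-Bv\|\le\eta$, so

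$$\|\Lambda U-v\|_{L^2}\le2\eta.$$

The remainder $U-\Lambda U$ takes finitely many values, all in $Z$. For each value, continue with a plan after $T'$ that approximates its negative within $\eta$. That plan uses variables independent of $U$. The combined plan therefore approximates $v$ within $3\eta$. Hence $v\in Z$, a contradiction.

For matrix weights there is nothing to prove unless $\sum_s\psi(\|m_s\|)=\infty$. In that case, fix any unit vector $v$. Multiply the first weight of each outage by an orthogonal matrix that maps $m_s$ to $\|m_s\|v$. The scalar result for the sequence $(\|m_s\|v)$ then approximates every multiple of $v$. ∎

**Lemma 3.** *Let $\eta>0$. For every sufficiently large $T$, there are causal scalar weights of gain $\beta$ for the outages following interceptions $s>T$ with $\chi_s=0$, such that*

$$\sup_{t>T}\Big\|U'_t-\sum_{k=T+1}^t\bar\mu_km_k\Big\|_{L^2}\le\eta.$$

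*Here $U'_t$ is the sum of $z_k$, $k\le t$, over these outages.*

*Proof.* Put $\beta_0=\min(\beta,1)$, $\kappa_s=\bar\chi_s\mu_s\bar\mu_{s+1}$ and $q=\mathbb P(\kappa_s=1)=\gamma\bar\gamma/2$. In the outage following $s$, we use a weight $c_s\in[-\beta_0,\beta_0]$ at the first miss and zero afterwards. With $\zeta_s=\mu_s-\gamma+\kappa_sc_s$,

$$U'_t-\sum_{k=T+1}^t\bar\mu_km_k=\sum_{s=T+1}^t\zeta_sm_s-\kappa_tc_tm_t-\bar\gamma(x_t-x_T).\tag{6}$$

For large $T$, the last two terms have total norm at most $\eta/2$.

Let $\pi$ be the law on $\mathbb R^n$ with density proportional to $e^{-\|y\|/\sigma}$, where $\sigma=\eta/(8\sqrt{n(n+1)})$. If $Y\sim\pi$, then $\|Y\|_{L^2}=\eta/8$.

*Claim.* If $L=\|m_s\|/\sigma$ is small enough in terms of $\gamma$ and $\beta_0$, there is a measurable $c:\mathbb R^n\to[-\beta_0,\beta_0]$ such that

$$Y+(\mu_s-\gamma+\kappa_sc(Y))m_s\sim\pi$$

whenever $Y\sim\pi$ is independent of $(\mu_s,\kappa_s)$.

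To prove the claim, assume $m_s\ne0$. Write $Y=Y^\perp+Xm_s$ with $Y^\perp\perp m_s$, and condition on $Y^\perp$. Then $X$ has a distribution function $F$ and a positive density $f$, and $\log f$ is $L$-Lipschitz. The distribution function of $X+\mu_s-\gamma$ is

$$F_1(u)=\gamma F(u-\bar\gamma)+\bar\gamma F(u+\gamma).$$

Define

$$G(u)=F(u-\bar\gamma)+\frac{F(u)-F_1(u)}q.$$

With $\delta=e^L-1$, we have $|f(u+h)-f(u)|\le\delta f(u)$ for $|h|\le1$. Hence $G'\ge(1-\delta-\delta/q)f>0$ for small $L$. Since $G$ has limits $0$ and $1$, it is a continuous, strictly increasing distribution function.

The same estimate gives $|F(u+h)-F(u)-hf(u)|\le\delta f(u)$ for $|h|\le1$. Since $\mathbb E(\mu_s-\gamma)=0$, it follows that $|F_1-F|\le\delta f$. Also, $f\ge e^{-2L}f(u)$ on $[u-2,u+2]$. So if $\delta/q\le\beta_0e^{-2L}$, then

$$F(u-\bar\gamma-\beta_0)\le G(u)\le F(u-\bar\gamma+\beta_0).$$

Set $c(Y)=G^{-1}(F(X))-X-\bar\gamma$. The last display gives $|c|\le\beta_0$, and $X+\bar\gamma+c$ has distribution function $G$. As $\kappa_s=1$ implies $\mu_s=1$, the distribution function of $X+\mu_s-\gamma+\kappa_sc$ is

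$$F_1(u)+q\big(G(u)-F(u-\bar\gamma)\big)=F(u).$$

This proves the claim. For large $T$, it applies to every $s>T$.

Draw $Y_{T+1}$ and $Y_{T+2}$ from $\pi$ as part of the seed. Set $c_s=c(Y_s)$, using the function $c$ for $m_s$, and $Y_{s+2}=Y_s+\zeta_sm_s$. Then $Y_s$ is known by time $s-1$ and is independent of $(\chi_s,\mu_s,\mu_{s+1})$. By induction, $Y_s\sim\pi$ for all $s>T$. The sum on the right of (6) equals

$$Y_{t+2}+Y_{t+1}-Y_{T+2}-Y_{T+1},$$

so its $L^2$ norm is at most $\eta/2$. ∎

*Proof of Theorem 2(a).* Zero weights give $V_T\le(\|z_{-1}\|+\sum_t\|\Pi m_t\|)^2$, so $V_T$ is bounded. Let $\epsilon^+_\beta$ denote (3) with $\limsup$ in place of $\liminf$. Every rule satisfies $\mathbb E\|e_T\|^2\ge V_T$. Hence

$$\liminf_TV_T\le\epsilon_\beta\le\epsilon_\beta^+,\qquad\limsup_TV_T\le\epsilon_\beta^+.$$

It remains to prove $\epsilon^+_\beta\le\liminf_TV_T$.

Fix $\eta>0$ and take $T$ large enough for Lemma 3. Up to time $T$, use a rule with $\|\Pi e_T\|_{L^2}\le\sqrt{V_T}+\eta$. By fixing its seed, we may take this rule nonrandomized. Then $e_T$ takes finitely many values. After time $T$, choose the weights as follows.

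- Until the first interception after $T$, use zero weights.
- In later outages with $\chi_s=1$, use the plan of Lemma 2 for $v=-(I-\Pi)e_T$.
- In later outages with $\chi_s=0$, use the weights of Lemma 3.

The two constructions do not interfere, since each outage starts from $z_s=m_s$. The plans use variables independent of $e_T$. Once they have all ended, (2) gives

$$e_t=\Pi e_T+\big((I-\Pi)e_T+U\big)+\Big(U'_t-\sum_{k=T+1}^t\bar\mu_km_k\Big).$$

Thus $\sqrt{\epsilon_\beta^+}\le\sqrt{V_T}+3\eta$ for all large $T$. Take the lower limit in $T$ and let $\eta\to0$. ∎

*Proof of Theorem 2(b).* Suppose all $\Delta_t$ vanish, and use the minimizing weights in their definition. By induction, $\Pi z_t=\Pi m_t$ for every $t\ge0$. Hence $V_T=0$, and (a) gives $\epsilon_\beta=0$.

Now suppose $\Delta_t>0$. By Lemma 1(i), $R_N\to0$ almost surely, so all large $N$ satisfy the stated conditions. Consider the event that $t$ is the only miss among $0,\dots,N$. It has probability $\bar\gamma\gamma^N$. On this event, every rule satisfies

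$$\|\Pi e_N\|\ge\Delta_t,\qquad\|\Pi e_k-\Pi e_N\|\le R_N\quad(k>N).$$

The variable $R_N$ depends only on outcomes after $N$. Therefore, with probability at least $\bar\gamma\gamma^N/2$, we have $\|e_k\|\ge\Delta_t/2$ for all $k>N$. This gives the bound. ∎

*Proof of Theorem 2(c).* Fix $T>N$. We show by backward induction on $s\le T$ that $J_s(e)$ is the infimum of the conditional mean of $\|\Pi e_T\|^2$, given a history with $\mu_s=1$ and $\Pi e_s=e$. For $s>N$ this holds because the projected error no longer changes.

Let $s\le N$, and let $\ell$ be the length of the outage following $s$, cut off at time $T$. If $\ell=0$, the error is unchanged. If $\ell\ge1$, the projected error changes by $u_\ell\Pi m_s-\Pi(x_{s+\ell}-x_s)$ for some $u_\ell$ of the given type. The minima in (4) with $\ell\ge T-s$ all coincide, so the cutoff has no effect. Hence (4) is a lower bound.

Conversely, take minimizers $u_1,\dots,u_{T-s}$ and put $u_0=0$. After an arbitrarily small perturbation, every difference $u_j-u_{j-1}$ is invertible. Causal weights can then produce $z_{s+j}=(u_j-u_{j-1})m_s$ at the $j$th miss. This realizes $u_\ell$ for whichever length occurs. By continuity of the $J_k$, the infimum equals (4).

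Finally, the first interception occurs at time $s$ with probability $\gamma\bar\gamma^s$, and then $e_s=-x_{s-1}$. If $s>T$, the cost is $\|\Pi x_T\|^2=J_s(-\Pi x_{s-1})$. So $V_T$ equals the stated sum for every $T>N$, and (a) completes the proof. ∎

### C. Proof of Theorem 3

(a) Every rule has $\|\hat x_t\|\le S_\beta$, so $\|e_t\|\ge(\|x_t\|-S_\beta)_+$. Fatou's lemma gives the inequality.

For equality, identify the line through $v$ with $\mathbb R$. At each miss after the first interception, choose

$$z_t=\min(\beta z_{t-1},\ m_t-e_{t-1}).$$

By induction, $e_t\le0$ and $z_t\ge m_t$ from the first interception onwards. The weights can therefore be taken in $[0,\beta]$.

If the second entry ever attains the minimum, the error becomes zero and stays zero. Otherwise all weights equal $\beta$, and $\hat x_t\to S_\beta\le x^*$. In both cases $\lim_t|e_t|\le(x^*-S_\beta)_+$. Since $|e_t|\le x^*$, bounded convergence gives equality.

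(b) Put $N=\log\beta/\log(1/r)$ and

$$D=\sum_{s\ge0}\mu_sr^s\beta^{\ell_s}=\sum_{s\ge0}\mu_s\beta^{\ell_s-s/N}.$$

For $\beta\ge2$ we have $\beta^\ell\le1+A(\ell)\le2\beta^\ell$. By (a),

$$\epsilon_\beta\ge\tfrac14\|x^*\|^2\,\mathbb P\big(D\le\|x^*\|/(4C)\big).$$

For $m_t=r^tm_0$, part (a) also gives $\epsilon_\beta\le\|x^*\|^2\,\mathbb P(D\le1/(1-r))$. It therefore suffices to prove that, for each fixed $c>0$,

$$N^{-1}\log\mathbb P(D\le c)\to-\Theta\qquad(\beta\to\infty).\tag{7}$$

We use two standard facts. First, for fixed $k$, the probability that $L$ trials contain no $k$ consecutive misses is $\asymp\rho_k^L$. This follows from the Perron–Frobenius theorem, applied to the chain that records the current run of misses and is killed at $k$. The equation defining $\rho_k$ is the first-return equation for its Perron root. Second, by Harris's inequality [11], the probability of an intersection of increasing events of independent bits is at least the product of their probabilities.

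*Upper bound in (7).* Fix $K$ and $\delta\in(0,1)$, and take $\beta$ with $\beta^\delta>c$. For $1\le k\le K$, let $I_k$ be the set of integers in $[(k-1)N,(k-\delta)N]$. Let $j$ be the first interception time, capped at $\lceil KN\rceil$.

If $D\le c$, then $I_k\cap(j,\infty)$ contains no $k$ consecutive misses. Otherwise, some interception $s\le(k-\delta)N$ would have $\ell_s\ge k$ and would contribute at least $\beta^\delta$ to $D$. In addition, all times before $j$ are missed.

For a given $j$, these constraints on $I_k$ have probability $O(\max(\rho_k,\bar\gamma)^{|I_k|})$. The sets $I_k$ are disjoint, and $j$ takes $O(N)$ values. Therefore

$$\limsup N^{-1}\log\mathbb P(D\le c)\le(1-\delta)\sum_{k\le K}\log\max(\rho_k,\bar\gamma).$$

Let $\delta\to0$ and $K\to\infty$.

*Lower bound in (7).* Let $k_0$ be the number of indices with $\rho_k<\bar\gamma$. Fix $K>k_0$ and $\delta\in(0,1)$. For $k>k_0$, now let $I_k$ be the set of integers in $[(k-1+\delta)N,(k+\delta)N)$. Impose three conditions.

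1. All times before $(k_0+\delta)N$ are missed.
2. For $k_0<k\le K$, every $s\in I_k$ has $\ell_s<k$.
3. For $k>K$, every $s\in I_k$ has $\ell_s<k/2$.

Together they imply

$$D\le(N+1)\beta^{-\delta}\Big(K+\sum_{k>K}\beta^{-(k-1)/2}\Big),$$

which is below $c$ for large $\beta$.

Conditions 2 and 3 are intersections of increasing events, and they are independent of condition 1. For each $k$, condition 2 has probability $\asymp\rho_k^N$. For each $s\in I_k$, condition 3 has probability at least $1-\bar\gamma^{k/2}$. Harris's inequality gives

$$\liminf N^{-1}\log\mathbb P(D\le c)\ge(k_0+\delta)\log\bar\gamma+\sum_{k_0<k\le K}\log\rho_k+\sum_{k>K}\log(1-\bar\gamma^{k/2}).$$

As $\delta\to0$ and $K\to\infty$, the right side tends to $-\Theta$. This proves (7). ∎
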